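\documentclass[12pt,runningheads]{llncs}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}
\newcommand{\rmO}{\mathrm{O}}
\newcommand{\tO}{\widetilde{\mathrm{O}}}
\newcommand{\Bz}{\mathrm{Bz}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Computing the Exact Banzhaf Index of a Player in $\tO(n+n^{0.95}q)$ Bit Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing the Exact Banzhaf Index of a Player}
\institute{}
\maketitle

\begin{abstract}
We give a deterministic algorithm that computes the exact Banzhaf index of a given player in a weighted majority game with $\tO(n+n^{0.95}q)$ bit operations. Here $n$ is the number of players, $q$ is the quota, and $\tO$ hides factors polylogarithmic in $n$ and $q$. The weights are arbitrary integers between $1$ and $q$, and they may repeat. The same bound holds for counting the solutions of a subset sum or knapsack instance with $n$ items and target $q$. To our knowledge, this is the first polynomial improvement for arbitrary weights on the $\tO(nq)$ bound obtained from formal power series and Chinese remaindering. The algorithm writes the generating function as a series with short coefficients divided by a power of a polynomial of low degree, and it handles that power by fast matrix multiplication.
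\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the cost of measuring voting power exactly. In a weighted majority game, each of $n$ players has an integer weight, and a coalition wins if its weight reaches a quota $q$. The \textit{Banzhaf index}~\cite{Banzhaf} of a player is the fraction of all coalitions that win but would lose without that player. Computing it is \#P-complete~\cite{PK}, so one looks for pseudo-polynomial algorithms.

Dynamic programming finds the indices of all players with $\rmO(nq)$ arithmetic operations~\cite{Uno}. Kakimura and Terai~\cite{KT} reduced this to $\rmO(n+q\log q)$, building on the subset sum algorithm of Jin and Wu~\cite{JW}. These operations act on numbers with up to $n$ bits. As Kakimura and Terai point out, the running time in the standard model is therefore larger by a factor of $n$, which gives $\tO(nq)$ bit operations. No better bound for arbitrary weights seems to be known, even for one player.

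This bound is a natural barrier. Both algorithms count the coalitions of weight $j$ for every $j<q$, and that table can occupy $\Omega(nq)$ bits. Computing modulo small primes does not help, because each prime costs about $q$ operations and reveals only a few bits of the answer.

We show that the barrier can be broken. The exact Banzhaf index of a given player can be computed deterministically with $\tO(n+n^{0.95}q)$ bit operations, and so can the number of solutions of a subset sum or knapsack instance. We do not assume that the weights are distinct, or that the quota is close to the total weight. The saving is polynomial in $n$ whenever $q=2^{n^{o(1)}}$. The result concerns one player at a time, and it does not improve the general bound of~\cite{KT} for all players together.

The algorithm has three parts. First, we choose about $n^{0.1}$ players whose weights, when replicated, imitate the whole game on the unit circle. This lets us write the generating function as $P/Q^{\mu}$, up to an auxiliary factor. The polynomial $Q$ has low degree, and the coefficients of $P$ have only about $n^{0.95}$ bits, so we can afford to compute all of them. Second, we use a differential equation to express the answer through a few consecutive coefficients of a series that does not involve $P$. Third, we obtain those coefficients by increasing the exponent of $Q$ in long strides. Since the roots of $Q$ are roots of unity, a stride is a linear map with short entries. Applying such a map to a vector of long integers reduces to matrix multiplication.

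\subsection{Related work}

The generating function for the Banzhaf index is due to Brams and Affuso~\cite{BA}. Subset sum can be \emph{decided} deterministically in time near-linear in $n+q$~\cite{Chan}, and in time almost linear in $n$ plus the largest weight~\cite{CMZ,JM}. There are also fast algorithms for counting knapsack solutions \emph{approximately}~\cite{CMMZ,JPS}. These results do not give exact counts.

If all entries of the table have at most $B$ bits, the method of~\cite{JW} gives exact counts in $\tO(n+qB)$ bit operations. This remains preferable when $B\le n^{0.95}$. When the weights are very small, one can apply binary splitting to a linear recurrence~\cite{CC}, but the cost grows superlinearly with the order of the recurrence. For the unrestricted partition function, a single value can be computed much faster than the table by using modularity~\cite{Johansson}.

Several of our tools are known. The choice of players is Maurey's sampling argument~\cite{Pisier} in a greedy form; see~\cite{MPVW} for deterministic versions. The use of the differential equation is Hermite reduction; see~\cite{BCCLX}. Taking many steps of a recurrence or a reduction at once appears in~\cite{BGS,CC,Harvey}. Benoit, Bostan and van der Hoeven~\cite{BBH} reduce computations with differential operators to matrix products through Hermite interpolation. Cutting a long vector into digits to obtain a matrix product is standard in integer linear algebra~\cite{Storjohann}. Our contributions are the factorization with a short numerator, the bound on the size of a stride, and their combination.

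\section{Preliminaries}\label{sec:pre}

\subsection{Power Index}

Let $N=\{1,\dots,n\}$ be the set of players, let $w_p$ be the weight of player $p$, and put $w(S)=\sum_{p\in S}w_p$. Following~\cite{KT}, we define
\[
\Bz_p=2^{-n}\,\#\{S\subseteq N : w(S)\ge q,\ w(S\setminus\{p\})<q\}.
\]
Deleting a player of weight zero does not change the other indices, and a weight above $q$ can be lowered to $q$. We therefore assume $1\le w_p\le q$.

\subsection{Formal Power Series}

We write $[x^j]F$ for the coefficient of $x^j$ in a series $F$, which is zero for $j<0$. A rational function without a pole at $0$ is identified with its expansion at $0$. We put $\theta=x\,\frac{d}{dx}$, so that $[x^j]\theta F=j\,[x^j]F$. The sum of the absolute values of the coefficients of a polynomial $U$ is denoted by $|U|_1$.

All running times count bit operations on a random access machine, and $\tO$ hides a fixed power of $\log(nq)$. We use the quasi-linear algorithms for multiplication, division, modular inversion, radix conversion, reduction by many moduli and Chinese remaindering, both in $\Z$ and in $\F_\pi[x]$ for a prime $\pi$~\cite{GG}. We put $\omega=2.4$. By~\cite{CW}, a fixed recursive algorithm with rational constants multiplies $r\times r$ matrices in $\rmO(r^{\omega})$ arithmetic operations. It remains valid modulo every sufficiently large prime.

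\begin{lemma}[cf.\ Jin and Wu~\cite{JW}]\label{lem:JW}
Let $F=\prod_{w=1}^{q}(1+x^w)^{\alpha_w}(1-x^w)^{\beta_w}$, where the exponents are given integers with $\rmO(\log(nq))$ bits. Suppose that the coefficients of $F$ up to $x^q$ have at most $B$ bits, for a given $B\le (nq)^{\rmO(1)}$. Then they can be computed in $\tO(qB)$ time.
\end{lemma}
\begin{proof}
Up to degree $q$, the logarithms of the factors have $\rmO(q\log q)$ terms in total. Modulo a prime greater than $q$, we can therefore compute $\log F$, and then $F=\exp(\log F)$, in $\tO(q)$ time~\cite{Brent,JW}. We do this for $B+1$ primes and apply Chinese remaindering.
\end{proof}

\section{Computing the Banzhaf index}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:bz}
In a weighted majority game with $n$ players, quota $q$ and weights in $\{1,\dots,q\}$, the exact Banzhaf index of a given player can be computed deterministically with $\tO(n+n^{0.95}q)$ bit operations.
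\end{theorem}

By~\cite{BA}, we have
\[
2^n\,\Bz_p=[x^q]\,(x+x^2+\dots+x^{w_p})\prod_{i\ne p}(1+x^{w_i}).
\]
Thus Theorem~\ref{thm:bz} is a consequence of the next theorem.

\begin{theorem}\label{thm:coef}
Let $w_1,\dots,w_n\in\{1,\dots,q\}$ and $f=\prod_{p=1}^n(1+x^{w_p})$. Let $K\in\Z[x]$ be a given polynomial of degree at most $q$ whose coefficients have $\rmO(\log(nq))$ bits. Then $[x^q]Kf$ can be computed deterministically with $\tO(n+n^{0.95}q)$ bit operations.
\end{theorem}

The choice $K=1$ counts the subsets of weight exactly $q$. The choice $K=1+x+\dots+x^q$ counts those of weight at most $q$.

\subsection{Algorithm}\label{sec:alg}

We fix the parameters
\[
b=n^{19/20},\qquad d=\lceil n^{1/10}\rceil,\qquad \ell=\lceil n^{7/30}\rceil,\qquad
\lambda=\Bigl\lceil \frac qb\ln n\Bigr\rceil,\qquad \rho=e^{-b/q}.
\]
The coefficients of $f$ up to $x^q$ are at most $\min\{2^n,(n+1)^q\}$. Hence Lemma~\ref{lem:JW} proves Theorem~\ref{thm:coef} if $n$ is bounded or $q<b$. From now on, $n$ exceeds a suitable absolute constant and $b\le q$. Then $q/b\le\lambda=\tO(q/b)$ and $\rho^\lambda\le1/n$.

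Call a player \textit{light} if its weight is at most $\lambda$. Let $m$ be the number of light players, and put $M=\sum_{p\text{ light}}x^{w_p}$. The first lemma finds $d$ weights that represent the light players. The proofs of all lemmas in this subsection are given in Sections~\ref{sec:sample}--\ref{sec:op}.

\begin{lemma}\label{lem:sample}
In $\tO(n+dq)$ time, we can find $u_1,\dots,u_d\in\{1,\dots,\lambda\}$, not necessarily distinct, such that
\[
\max_{|x|\le1}\Bigl|M(x)-\frac md\sum_{j=1}^d x^{u_j}\Bigr|=\tO(b).
\]
\end{lemma}

For $1\le j\le d$, let $v_j$ be the least multiple of $2u_j$ that is at least $\lambda$, so that $\lambda\le v_j\le3\lambda$. Put $v_0=d\lambda$, and define the integer polynomials
\[
Q=\prod_{j=1}^d\frac{1-x^{v_j}}{1+x^{u_j}}\qquad\text{and}\qquad E=\prod_{j=0}^d(1-x^{v_j}).
\]
We also put
\[
D=\deg E,\qquad \mu=\ell\Bigl\lfloor\frac{m}{d\ell}\Bigr\rfloor,\qquad \kappa=\Bigl\lfloor\frac q{v_0}\Bigr\rfloor+1 .
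\]
Since $D\le4v_0$, these quantities satisfy
\begin{equation}\label{eq:sizes}
D=\tO(qn^{-17/20}),\qquad d\mu\le n,\qquad \kappa d\le b+d,\qquad \kappa D=\tO(q).
\end{equation}
Finally, let $P$ be the truncation of $KfQ^\mu(1-x^{v_0})^\kappa$ to degree at most $q$. Then $\deg P<\kappa v_0$ and
\begin{equation}\label{eq:factor}
[x^q]Kf=[x^q]\,\frac{P}{(1-x^{v_0})^{\kappa}}\cdot Q^{-\mu}.
\end{equation}
Although $f$ may have coefficients with $\Omega(n)$ bits, those of $P$ are shorter.

\begin{lemma}\label{lem:short}
The coefficients of $P$ have $\tO(b)$ bits, and $P$ can be computed in $\tO(n+qb)$ time.
\end{lemma}

For $0\le k\le\mu$, define
\[
g_k=\frac1{EQ^k}\in\Z[[x]].
\]
The \textit{window} of $g_k$ is the list of the $2D$ coefficients $[x^s]g_k$ with $q-2D<s\le q$. The next lemma expresses a coefficient such as~\eqref{eq:factor} through $D$ consecutive coefficients of $g_k$. The essential point is that the size bound in~(2) does not grow in proportion to $k$.

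We call a prime \textit{admissible} if it exceeds $2n+q+3D$. Only the first $\tO(n)$ admissible primes will be used. They have $\rmO(\log(nq))$ bits, and a sieve finds them in $\tO(n+q)$ time.

\begin{lemma}\label{lem:reduce}
Let $0\le k\le\mu$ and $1\le r\le n$. Let
\[
A=\frac{G}{(1-x^{a_1})\cdots(1-x^{a_r})},\qquad a_1,\dots,a_r\in\{v_0,\dots,v_d\},
\]
where $G\in\Z[x]$ has degree less than $a_1+\dots+a_r$ and coefficients with at most $\beta$ bits. Then there are a positive integer $\Delta$, computable in $\tO(rd)$ time, and a polynomial $H\in\Z[s,x]$ with the following properties.
\begin{enumerate}
\item[(1)] We have $\deg_sH<r$ and $\deg_xH<D$, and for every integer $s$,
\[
\Delta\cdot[x^s]\bigl(AQ^{-k}\bigr)=[x^s]\bigl(H(s,x)\,g_k\bigr).
\]
\item[(2)] The integer $\Delta$ has $\tO(rd)$ bits, and the coefficients of $H$ have $\beta+\tO(rd)$ bits.
\item[(3)] Given an admissible prime $\pi$, an integer $0\le s<\pi$, and $G\bmod\pi$, we can compute $H(s,x)\bmod\pi$ in $\tO(rD)$ time.
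\end{enumerate}
\end{lemma}

Together with fast matrix multiplication, Lemma~\ref{lem:reduce} also lets us increase $k$ by $\ell$ at once.

\begin{lemma}\label{lem:stride}
For $0\le k\le\mu$, the entries of the window of $g_k$ have $\rmO(n)$ bits. If $k+\ell\le\mu$, then the window of $g_{k+\ell}$ can be computed from that of $g_k$ in $\tO\bigl(D(nr^{\omega-2}+dr^3)\bigr)$ time, where $r=d\ell+d+1$.
\end{lemma}

The algorithm is as follows.

\begin{description}
\item[Step 1.] Choose $u_1,\dots,u_d$ by Lemma~\ref{lem:sample}, and compute $P$.
\item[Step 2.] Compute $\Delta$ and $H(q,x)$ of Lemma~\ref{lem:reduce} for $A=P/(1-x^{v_0})^\kappa$ and $k=\mu$.
\item[Step 3.] Compute the windows of $g_0,g_\ell,g_{2\ell},\dots,g_\mu$ in this order.
\item[Step 4.] Return $\Delta^{-1}[x^q]\bigl(H(q,x)\,g_\mu\bigr)$.
\end{description}

\begin{proof}[of Theorem~\ref{thm:coef}]
The output is correct by~\eqref{eq:factor} and Lemma~\ref{lem:reduce}~(1). Step~1 takes $\tO(n+qb)$ time by Lemmas~\ref{lem:sample} and~\ref{lem:short}.

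In Step~2, Lemma~\ref{lem:reduce} is applied with $r=\kappa$ and $\beta=\tO(b)$. By~\eqref{eq:sizes}, the coefficients of $H(q,x)$ have $\tO(b)$ bits. We reduce $P$ modulo $\tO(b)$ admissible primes, spend $\tO(\kappa D)=\tO(q)$ time on each prime, and apply Chinese remaindering. This takes $\tO(qb)$ time.

In Step~3, the coefficients of $g_0=1/E$ up to $x^q$ are at most $(q+1)^{d+1}$, so Lemma~\ref{lem:JW} gives the first window in $\tO(qd)$ time. Now let $r=d\ell+d+1=\Theta(n^{1/3})$. We apply Lemma~\ref{lem:stride} exactly $\mu/\ell=\rmO(n/r)$ times. By~\eqref{eq:sizes}, the total time is
\[
\tO\bigl(Dn\,(nr^{\omega-3}+dr^2)\bigr)
=\tO\bigl(qn^{3/20}(n^{4/5}+n^{23/30})\bigr)=\tO(qn^{19/20}).
\]

Step~4 uses only the window of $g_\mu$, because $\deg_xH<D$. It takes $\tO(Dn)$ time. Thus all four steps are within the claimed bound.
\end{proof}

\subsection{A Numerator with Short Coefficients}\label{sec:sample}

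\begin{proof}[of Lemma~\ref{lem:sample}]
If $m=0$, take all $u_j=1$. Otherwise, let $t=\lceil\log_2(2q)\rceil$, and let $\|\cdot\|$ be the $L^{2t}$ norm for the uniform probability measure on the unit circle. Starting from $S_0=0$, define
\[
S_j=S_{j-1}+M-mx^{u_j}\qquad(j=1,\dots,d),
\]
where $u_j$ is the weight of a light player, chosen to minimize $\|S_j\|$.

We recall the smoothness of this norm. For polynomials $S,Y$ and real $\tau$, put $\psi(\tau)=\|S+\tau Y\|^{2t}$. H\"older's inequality gives
\[
\psi''\le2t(2t-1)\int|S+\tau Y|^{2t-2}|Y|^2\le 2t(2t-1)\,\psi^{1-1/t}\|Y\|^2 .
\]
Hence $(\psi^{1/t})''\le2(2t-1)\|Y\|^2$ if $\psi$ has no zero. If $\psi(\tau_0)=0$, then $\psi^{1/t}=(\tau-\tau_0)^2\|Y\|^2$, and the same bound holds. Moreover, the first derivative of $\psi^{1/t}$ at $0$ is linear in $Y$.

If $u$ is the weight of a uniformly random light player, then $Y=M-mx^u$ has mean zero and $\|Y\|\le2m$. By Taylor's formula, the mean of $\|S+Y\|^2$ is at most $\|S\|^2+8tm^2$. The greedy choice is no worse than the mean, so $\|S_d\|\le m\sqrt{8td}$.

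The polynomial $S_d^{\,t}$ has at most $tq$ nonzero coefficients. By the Cauchy--Schwarz inequality and Parseval's identity, for $|x|\le1$ we have
\[
|S_d(x)|\le(tq)^{1/(2t)}\|S_d\|\le2\|S_d\|.
\]
Dividing by $d$ gives the bound $6m\sqrt{t/d}=\tO(b)$ claimed in the lemma.

It remains to find $u_j$ quickly. Put $T=S_{j-1}+M$. Then $\|T-mx^u\|^{2t}$ is the constant term of $(T(x)-mx^u)^t(T(1/x)-mx^{-u})^t$, which equals
\[
\sum_{i=0}^t\sum_{i'=0}^t\binom ti\binom t{i'}(-m)^{i+i'}\,[x^{(i'-i)u}]\,T(x)^{t-i}\,T(1/x)^{t-i'} .
\]
These $(t+1)^2$ Laurent polynomials do not depend on $u$. They have length $\tO(q)$ and integer coefficients with $\tO(1)$ bits. Thus we obtain the exact value for all candidates $u$ in $\tO(q)$ time per round.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:short}]
Put $S=M-\mu\sum_{j=1}^dx^{u_j}$ and $\sigma=\max_{|x|\le1}|S(x)|$. Since $0\le m/d-\mu<\ell$, Lemma~\ref{lem:sample} gives $\sigma\le\tO(b)+d\ell=\tO(b)$. For $|x|<1$, expanding the logarithms of the binomials $1+x^w$ gives
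\begin{equation}\label{eq:split}
fQ^\mu=\exp\Bigl(\sum_{i\ge1}\frac{(-1)^{i-1}}{i}S(x^i)\Bigr)\cdot
\prod_{p:\,w_p>\lambda}(1+x^{w_p})\cdot\prod_{j=1}^d(1-x^{v_j})^\mu .
\end{equation}
Let $|x|=\rho$. As $S(0)=0$, the Schwarz lemma gives $|S(x^i)|\le\sigma\rho^i$. So the sum in~\eqref{eq:split} has modulus at most
\[
\sigma\ln\frac1{1-\rho}\le\sigma\ln(2q).
\]
Each of the two products consists of at most $n$ binomials of modulus at most $1+\rho^\lambda\le1+1/n$, and hence is bounded by $e$. Also $|1-x^{v_0}|^\kappa\le2^\kappa\le2^{b+1}$.

Thus $F=fQ^\mu(1-x^{v_0})^\kappa$ is bounded by $2^{\tO(b)}$ on this circle. Since $\rho^{-q}=e^b$, Cauchy's estimate shows that its coefficients up to $x^q$ have $\tO(b)$ bits. We compute them by Lemma~\ref{lem:JW}, dropping any binomial of degree above $q$, and multiply by $K$.
\end{proof}

\subsection{Reduction of Poles}\label{sec:reduce}

This subsection proves Lemma~\ref{lem:reduce}. We describe the reduction twice. Partial fractions give the size bound, and polynomial arithmetic gives the algorithm.

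\begin{proof}[of Lemma~\ref{lem:reduce}]
Let $V$ be the set of roots of $E$, which is closed under inversion, and put $z_\zeta=1/(1-\zeta x)$ for $\zeta\in V$. Let $\mathcal A$ be the space of rational functions over $\Q(V)$ that vanish at infinity and have poles only in $V$. It contains $A$, and the powers $z_\zeta^i$ with $i\ge1$ form a basis. We have
\begin{equation}\label{eq:rules}
\theta z_\zeta=z_\zeta^2-z_\zeta,\qquad
z_\zeta z_\xi=\frac{z_\zeta}{1-\xi/\zeta}+\frac{z_\xi}{1-\zeta/\xi}\quad(\zeta\ne\xi).
\end{equation}
Every root of $Q$ lies in $V$ and has multiplicity at most $d$. Hence $Q^{-k}=\prod_\zeta z_\zeta^{e_\zeta}$ with $e_\zeta\in\{0,k,\dots,dk\}$. In particular, $0\le e_\zeta\le n$.

\medskip\noindent\textbf{(1)}
Regard $s$ as an indeterminate, and define an operator on $\mathcal A[s]$ by
\[
\nabla Z=Q^k\,(\theta-s)\bigl(ZQ^{-k}\bigr)=\theta Z-sZ+Z\sum_{\xi\in V}e_\xi(z_\xi-1).
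\]
For every integer value of $s$, we have $[x^s]\bigl(Q^{-k}\nabla Z\bigr)=0$. By~\eqref{eq:rules}, for $i\ge1$,
\begin{equation}\label{eq:lead}
\nabla z_\zeta^i=(e_\zeta+i)\,z_\zeta^{i+1}+(\text{terms with poles of order at most }i).
\end{equation}

Start from $A$, whose poles have order at most $r$, and perform a round for each $i=r-1,r-2,\dots,1$. In round $i$, if $c_\zeta$ is the current coefficient of $z_\zeta^{i+1}$, subtract
\begin{equation}\label{eq:round}
\nabla\Bigl(\sum_{\zeta\in V}\frac{c_\zeta}{e_\zeta+i}\,z_\zeta^i\Bigr).
\end{equation}
This removes all poles of order $i+1$ and raises the degree in $s$ by at most one. We arrive at
\begin{equation}\label{eq:normal}
A=\nabla Z+h,
\end{equation}
where $Z,h\in\mathcal A[s]$, the poles of $h$ are simple, and $\deg_sh<r$.

By~\eqref{eq:lead}, $\nabla Z$ has a multiple pole whenever $Z\ne0$. So the decomposition~\eqref{eq:normal} is unique, and it is also unique after a number is substituted for $s$. In particular, $h$ is fixed by the Galois group of $\Q(V)$ and is defined over $\Q$. Put
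\[
\Lambda=\prod_{j=0}^dv_j,\qquad \Delta_i=\prod_{j=0}^d(jk+i),\qquad
\Delta=\Lambda^{2r}\prod_{i=1}^{r-1}\Delta_i,\qquad H=\Delta Eh .
\]
Then $H\in\Q[s,x]$ has the required degrees, and $Hg_k=\Delta hQ^{-k}$. Thus~\eqref{eq:normal} gives the identity in~(1). The integer $\Delta$ is a product of $\rmO(rd)$ numbers with $\rmO(\log(nq))$ bits, so its length and the time to compute it are $\tO(rd)$.

\medskip\noindent\textbf{(2)}
We must show that the coefficients of $H$ are integers and bound them. For distinct $\zeta,\xi\in V$, the quotient $\eta=\xi/\zeta$ is a $\Lambda$-th root of unity other than $1$. The product of $1-\eta$ over all such roots of unity is $\Lambda$. Therefore
\begin{equation}\label{eq:unity}
\frac{\Lambda}{1-\eta}\ \text{ is an algebraic integer},\qquad\text{and}\qquad \frac1{|1-\eta|}\le\frac\Lambda4 .
\end{equation}

Let $\mathcal L\subseteq\mathcal A[s]$ consist of the combinations of the functions $s^j(\Lambda z_\zeta)^i$, for $j\ge0$ and $i\ge1$, whose coefficients are algebraic integers. By~\eqref{eq:rules} and~\eqref{eq:unity}, $\mathcal L$ is closed under multiplication and under $\Lambda\nabla$.

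We also define a norm on $\mathcal A[s]$ by
\[
\Bigl\|\sum c_{j,\zeta,i}\,s^jz_\zeta^i\Bigr\|=\sum|c_{j,\zeta,i}|\,\Lambda^i .
\]
This norm is submultiplicative. Indeed, give each factor $z_\zeta$ of a monomial the weight $\Lambda$. One use of the product rule in~\eqref{eq:rules} replaces a monomial by two monomials whose weights are smaller by the factor $\Lambda$, and whose multipliers have modulus at most $\Lambda/4$. So rewriting a product in the basis never increases the weighted sum of its coefficients.

We first examine $A$. Dividing $G$ successively by $1-x^{a_1},1-x^{a_2},\dots$, we get
\[
A=\sum_{j=1}^r\frac{G_j}{1-x^{a_j}}\prod_{i>j}\frac1{1-x^{a_i}},\qquad G_j\in\Z[x],\quad \deg G_j<a_j .
\]
One such division multiplies $|\cdot|_1$ by at most $rD$, for both the quotient and the remainder. Hence $|G_j|_1\le(rD)^{r+1}2^\beta$. For $a\in\{v_0,\dots,v_d\}$ and $U\in\Z[x]$ with $\deg U<a$, we have
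\[
\frac{U}{1-x^a}=\frac1a\sum_{\zeta^a=1}U(1/\zeta)\,z_\zeta .
\]
This function lies in $\Lambda^{-2}\mathcal L$ and has norm at most $\Lambda|U|_1$. Since $\log\Lambda=\tO(d)$, it follows that $\Lambda^{2r}A\in\mathcal L$ and $\|A\|\le2^{\beta+\tO(rd)}$.

Next we follow the rounds. A term $c\,(\Lambda z_\zeta)^{i+1}$ is removed by subtracting $\frac{c}{e_\zeta+i}\,\Lambda\nabla\bigl((\Lambda z_\zeta)^i\bigr)$, and $e_\zeta+i$ divides $\Delta_i$. Thus round $i$ is a linear map that sends the functions in $\mathcal L$ with poles of order at most $i+1$ into $\Delta_i^{-1}\mathcal L$. We conclude that $\Delta h\in\mathcal L$.

On functions with poles of order less than $r$, the operator $\nabla$ multiplies the norm by at most $\gamma=1+2\Lambda(r+nD)$. Its argument in~\eqref{eq:round} has norm at most that of the current function. Hence
\[
\|h\|\le(1+\gamma)^r\|A\|\le2^{\beta+\tO(rd)} .
\]

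Finally, each $Ez_\zeta$ is a polynomial whose coefficients are algebraic integers of modulus at most $|E|_1\le2^{d+1}$. So the coefficients of $H=\Delta Eh$ are algebraic integers of modulus at most $2^{\beta+\tO(rd)}$. As they are rational, they lie in $\Z$.

\medskip\noindent\textbf{(3)}
Fix the integer $s$. Let $R=\prod_{\zeta\in V}(1-\zeta x)\in\Z[x]$ be the squarefree part of $E$, and let $\varphi=-kR\,\theta Q/Q$. Then $\varphi$ is an integer polynomial with $\deg\varphi\le\deg R\le D$. Expanding the integer polynomial $AR^r$ in base $R$ gives
\[
A=\sum_{i=1}^r\frac{C_i}{R^i},\qquad \deg C_i<\deg R .
\]
For a polynomial $U$, we have
\[
\nabla\Bigl(\frac U{R^i}\Bigr)=\frac{U\,(\varphi-i\,\theta R)}{R^{i+1}}+\frac{\theta U-sU}{R^i}.
\]
At the root $1/\zeta$ of $R$, the polynomial $\varphi-i\,\theta R$ takes the value $-(e_\zeta+i)\,(\theta R)(1/\zeta)$, which is nonzero for $i\ge1$. It is therefore invertible modulo $R$. For $i=r-1,\dots,1$, compute
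\[
U=C_{i+1}\,(\varphi-i\,\theta R)^{-1}\bmod R,
\]
and replace $C_i$ by
\[
C_i+\frac{C_{i+1}-U(\varphi-i\,\theta R)}{R}-(\theta U-sU).
\]
This subtracts $\nabla(U/R^i)$, removes the term with denominator $R^{i+1}$, and keeps $\deg C_i<\deg R$. By the uniqueness of~\eqref{eq:normal}, we end with $h=C_1/R$, so that $H(s,x)=\Delta C_1E/R$.

This computation is valid modulo $\pi$. The leading coefficient of $R$ is $\pm1$. Since $R$ divides $1-x^\Lambda$ and $\pi\nmid\Lambda$, it stays squarefree modulo $\pi$. Since also $0<e_\zeta+i<2n<\pi$, the resultant of $R$ and $\varphi-i\,\theta R$ is prime to $\pi$.

Modulo $\pi$, we obtain $E$ and $Q$ by product trees. We obtain $R$ as $E/\gcd(E,E')$, normalized by $R(0)=1$, which is correct because $\pi>D$. These computations and that of $\varphi$ take $\tO(D)$ time. Computing $AR^r$ and expanding it in base $R$ take $\tO(rD)$ time, and each of the $r-1$ rounds takes $\tO(D)$ time.
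\end{proof}

\subsection{Differential Operators with Short Coefficients}\label{sec:op}

The identity in Lemma~\ref{lem:reduce}~(1), taken for many values of $s$ together, describes a differential operator of order less than $r$. Applying it term by term to a window would take $\tO(Dnr)$ time. We do better by using the fact that its coefficients are short.

\begin{lemma}\label{lem:op}
Let $r\le B=\tO(n)$ be positive integers, and let $s_0$ be an integer with $\rmO(\log(nq))$ bits. Let $H_0,\dots,H_{r-1}\in\Z[x]$ have degree less than $D$ and coefficients with at most $B$ bits. For a polynomial $c$, define
\[
\mathcal Dc=\sum_{i=0}^{r-1}(\theta+s_0)^i(H_i\,c).
\]
If $c\in\Z[x]$ has degree less than $2D$ and coefficients with $\rmO(n)$ bits, then $\mathcal Dc$ can be computed in $\tO\bigl(D(nr^{\omega-2}+Br^2)\bigr)$ time.
\end{lemma}
\begin{proof}
Write $c=\sum_{j<J}2^{jB}c_j$, where $J=\rmO(n/B+1)$ and the coefficients of each $c_j$ have absolute value less than $2^B$. By linearity, it suffices to compute all the $\mathcal Dc_j$. They have degree less than $3D$, and their coefficients have $\tO(B)$ bits because $r\le B$. We compute them modulo $\tO(B)$ admissible primes. All conversions between integers and residues, and the final summation, take $\tO(DB(J+r))$ time. It is therefore enough to spend
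\begin{equation}\label{eq:perprime}
\tO\bigl(Dr^2+DJr^{\omega-2}\bigr)
\end{equation}
time on each prime $\pi$.

Suppose first that $D<r$. We build the $3D\times2D$ matrix of $\mathcal D$ in $\tO(D^2r)$ time, and multiply it by the $2D\times J$ matrix of the $c_j$ in $\tO((J/D+1)D^\omega)$ time. This is within~\eqref{eq:perprime}.

Now suppose that $r\le D$. Consider the points $\alpha=1,\dots,\lceil3D/r\rceil$, which are distinct in $\F_\pi$. The operator $\theta+s_0$ lowers the order of vanishing at $\alpha$ by at most one. So the first $r$ Taylor coefficients of $\mathcal Dc_j$ at $\alpha$ are obtained from the first $2r$ Taylor coefficients of $c_j$ by an $r\times2r$ matrix $T_\alpha$. This matrix does not depend on $j$.

To build the matrices, we expand every $H_i$ to order $2r$ at all the points, in $\tO(rD)$ time in total. One column of $T_\alpha$ is then found in $\tO(r^2)$ time, by applying $\mathcal D$ to a power of $x-\alpha$ with Horner's rule modulo $(x-\alpha)^{2r}$. There are $\rmO(D)$ columns altogether, so this takes $\tO(Dr^2)$ time.

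Next we expand every $c_j$ to order $2r$ at all the points, in $\tO(DJ)$ time. For each $\alpha$, these expansions form a $2r\times J$ matrix, which we multiply by $T_\alpha$ in $\tO((J/r+1)r^\omega)$ time. Summed over the $\rmO(D/r)$ points, this is within~\eqref{eq:perprime}. We now know each $\mathcal Dc_j$ modulo the coprime polynomials $(x-\alpha)^r$, whose product has degree at least $3D$. Chinese remaindering recovers all of them in $\tO(DJ)$ time.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:stride}]
On the circle $|x|=\rho$, we have $|1+x^{u_j}|\le2$ and $|1-x^{v_j}|\ge1-1/n\ge1/2$. Hence $|g_k|\le2^{d+1}4^{dk}=2^{\rmO(n)}$ there. As $\rho^{-q}=e^b$, Cauchy's estimate shows that the entries of the window have $\rmO(n)$ bits.

For $\varepsilon\in\{0,1\}$, apply Lemma~\ref{lem:reduce} to
\[
A=\frac{x^{\varepsilon D}}{EQ^\ell}
=\frac{x^{\varepsilon D}\prod_{j=1}^d(1+x^{u_j})^\ell}{E\,\prod_{j=1}^d(1-x^{v_j})^\ell}.
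\]
The denominator is a product of $r=d\ell+d+1$ binomials. The numerator has smaller degree, since $u_j<v_j$, and its coefficients have at most $r$ bits. Since $AQ^{-k}=x^{\varepsilon D}g_{k+\ell}$, the lemma gives
\begin{equation}\label{eq:stride}
\Delta\cdot[x^{s-\varepsilon D}]\,g_{k+\ell}=[x^s]\bigl(H(s,x)\,g_k\bigr).
\end{equation}
As $s$ ranges over $q-D<s\le q$ and $\varepsilon$ over $\{0,1\}$, the left-hand side runs through the window of $g_{k+\ell}$, multiplied by $\Delta$.

The coefficients of $H$ have at most $B$ bits, for some $B=\tO(rd)$ with $B\ge r$. For each of $\tO(B)$ admissible primes, we compute $H(s,x)$ at $s=0,\dots,r-1$ by Lemma~\ref{lem:reduce}~(3) and interpolate in $s$. Chinese remaindering then gives $H=\sum_{i<r}s^iH_i(x)$. This takes $\tO(BDr^2)$ time.

Put $s_0=q-2D+1$, and let $c=\sum_{j=0}^{2D-1}\bigl([x^{s_0+j}]g_k\bigr)x^j$ be the polynomial formed from the window of $g_k$. For $D\le j<2D$, the coefficient $[x^j]\mathcal Dc$ equals the right-hand side of~\eqref{eq:stride} at $s=s_0+j$, because $\deg H_i<D$. We compute $\mathcal Dc$ by Lemma~\ref{lem:op} and divide these coefficients by $\Delta$. The total time is $\tO\bigl(D(nr^{\omega-2}+dr^3)\bigr)$.
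\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the exact Banzhaf index of one player, and the exact number of solutions of a subset sum or knapsack instance, can be computed deterministically with $\tO(n+n^{0.95}q)$ bit operations. For these problems, long integers need not cost the full factor of $n$.

The algorithm is of theoretical interest, and we have not optimized its exponent. Fast matrix multiplication is used only in Lemma~\ref{lem:op}, but it is essential there: with cubic multiplication, our analysis gives no saving.

If a game has $k$ different weights, all its Banzhaf indices are determined by $k$ runs of the algorithm. This improves on $\tO(nq)$ only when $k$ is polynomially smaller than $n^{0.05}$. We do not know whether a polynomial saving is possible for all players of an arbitrary game. We also do not know whether the exact index of one player can be computed with $\tO(n+q)$ bit operations.

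\end{document}
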